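\documentclass[aps,prd,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Cost of an Element-wise Non-linearity on a Quantum Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinitely wide Bayesian neural network is a Gaussian process. For normalized inputs, its covariance matrix arises by applying a non-linear function to each entry of the input covariance.
A quantum computer that holds copies of the input covariance as a density matrix can simulate the evolution generated by its element-wise polynomials, but the functions of interest are not polynomials.
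We determine how many copies an arbitrary function requires for one unit of evolution time.
Up to universal constants in the number of copies and in the accuracy, and an additive logarithmic term, the answer is the value of an approximation problem in one variable.
It follows that a continuous function can be simulated to every accuracy $\epsilon$ at a dimension-independent cost exactly when it is differentiable at zero, and that $x|x|^\alpha$ costs $\Theta(1/\epsilon+\epsilon^{-2/\alpha}/\ln(1/\epsilon))$ copies.
For a ReLU network of any fixed depth on $n$ normalized inputs, and $\epsilon$ polynomially small in $n$, we show that $\Theta(1/\epsilon+n\epsilon^{-2/3}/\ln(1/\epsilon))$ copies are necessary and sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian neural networks attach an uncertainty to each prediction, and at infinite width they can be treated exactly.
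The network becomes a Gaussian process~\cite{neal,lee,matthews}, and inference reduces to linear algebra with one covariance matrix.
For inputs of equal length, this matrix is obtained by applying a fixed function to every entry of the covariance of the inputs.

Quantum computers can do linear algebra with a matrix that is available only as a state.
With $\mathcal O(t^2/\epsilon)$ copies of a density matrix $\rho$ one can apply $e^{-\ii\rho t}$ to accuracy $\epsilon$~\cite{lmr}.
This is optimal~\cite{kimmel,go}, and the method extends to matrix polynomials~\cite{kimmel} and to Hermitian-preserving linear maps~\cite{wei}.
Zhao, Pozas-Kerstjens, Rebentrost and Wittek~\cite{zhao} extended it to element-wise polynomials, using $\mathcal O(N^2t^2/\epsilon)$ copies for degree $N$ when the coefficients are treated as constants.
They proposed to reach the covariance of a deep network through a series expansion.
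Element-wise functions have since been studied with circuit access to the input, both for vectors~\cite{rattew} and for matrices~\cite{guo,rossi}.
The matrix constructions combine separately implemented monomials, so their cost depends on coefficients that can be exponential in the degree.
The lower bounds of Refs.~\cite{kimmel,go,wei} compare two states and are of order $t^2/\epsilon$.
These results leave open what happens when the series does not terminate.

In this paper we ask which element-wise functions can be simulated from a number of copies that is independent of the dimension, and how many copies each function needs.
Theorem~\ref{thm:main} answers both questions for evolutions of unit length, with no smoothness assumption.
It shows that one protocol is essentially optimal for every function: take the interactions of Ref.~\cite{zhao}, spread them over all the copies, and add them before exponentiating.
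We evaluate the resulting cost for power laws, including its logarithmic factor.
We then return to deep ReLU networks, for which Theorem~\ref{thm:relu} gives matching upper and lower bounds.

Several tools come from classical statistics.
Unbiased estimation of an approximating polynomial, and the logarithmic gain it brings, go back to Refs.~\cite{lns,cailow,jiao,wuyang}.
Averages over subsets of copies are quantum U-statistics~\cite{guta}.
Convex duality has been used to match estimators with lower bounds for general classical functionals~\cite{pw}.
The quotient $f(x)/x$, which plays a central role below, also governs the algorithm of Ref.~\cite{rattew}.
Our main new step is a converse that extracts from an arbitrary quantum protocol a single polynomial with which the collective protocol performs equally well.

\section{Background}

We first fix the simulation problem (Section~\ref{sub:model}) and then collect the results of approximation theory that we use (Section~\ref{sub:approx}).
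The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Covariance matrices as Hamiltonians}
\label{sub:model}

For $f:[-1,1]\to\mathbb R$, let $f[K]$ be the matrix with entries $f(K_{jk})$.
If the input covariance $K^0$ has unit diagonal, a ReLU network with no biases and weight variance $\sigma_w^2=2$ has layer covariances~\cite{chosaul,lee}
\begin{equation}
K^l=\kappa[K^{l-1}],\qquad
\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\quad 0\le\theta\le\pi .
\label{eq:relu}
\end{equation}

For $\tau\ge1$, let $\mathcal K_\tau$ be the set of real positive semidefinite matrices, of any size $n$, with trace $\tau$ and diagonal entries at most one.
The input is supplied as copies of $\rho=K/\tau$, and the Hamiltonian is $H=f[K]/\tau$.
The set $\mathcal K_1$ consists of all real density matrices, which is the normalization of Ref.~\cite{zhao}.
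A set of $n$ normalized inputs has $\tau=n$.

An \emph{$m$-copy simulator} is a channel $\mathcal A$ that takes a target register $\mathbb C^n$ together with $m$ copies of $\rho$ and returns the target.
It may depend on $f$, $\tau$ and $n$, but not on $K$.
Its \emph{error} is the diamond-norm distance between $\sigma\mapsto\mathcal A(\sigma\otimes\rho^{\otimes m})$ and $\sigma\mapsto e^{-\ii Ht}\sigma e^{\ii Ht}$.
We take $t=1$ unless stated otherwise.
Let $m_\tau(f,\epsilon)$ be the least $m$ such that, for every $n$, some $m$-copy simulator has error at most $\epsilon$ on all $n\times n$ matrices in $\mathcal K_\tau$.
It is infinite if there is no such $m$.

Write $\|f\|_\infty$ for the supremum of $|f|$ on $[-1,1]$, and $\|f\|_*$ for the least $B$ with $|f(x)|\le B|x|$ on $[-1,1]$.
Comparison with the Frobenius norm gives
\begin{equation}
\|f[K]/\tau\|\le\|f\|_*\,\|\rho\|_F\le\|f\|_* .
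\label{eq:norm}
\end{equation}

\subsection{Polynomial approximation}
\label{sub:approx}

We use four classical facts~\cite{devore,trefethen,bernstein38}.
\begin{enumerate}
\item[(F1)] A polynomial $D$ of degree at most $N$ satisfies $\|D'\|_\infty\le N^2\|D\|_\infty$.
\item[(F2)] If $\theta\mapsto h(\cos\theta)$ has a Lipschitz second derivative, then $h$ is within $\mathcal O(N^{-3})$ of a polynomial of degree at most $N$, uniformly on $[-1,1]$.
\item[(F3)] For $\alpha>0$, the best uniform approximation of $|x|^\alpha$ on $[-1,1]$ in degree $N$ has error $\mathcal O(N^{-\alpha})$. The error is $\Theta(N^{-\alpha})$ unless $\alpha$ is an even integer.
\item[(F4)] Consider the filled ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. A polynomial $D$ of degree at most $N$ is bounded there by $\varrho^N\|D\|_\infty$. Any polynomial bounded there by $B$ has $r$th Chebyshev coefficient at most $2B\varrho^{-r}$ in modulus.
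\end{enumerate}

\section{Optimal simulation of element-wise functions}
\label{sec:main}

We begin with the quantity that determines the cost.
Let $Z$ be a standard complex Gaussian, so that $\E Z^r\bar Z^s=r!\,\delta_{rs}$ and $\E e^{|Z|^2/2}=2$.
For a real polynomial $P$ and $\lambda>0$, put
\begin{equation}
V_\lambda(P)=\max_{|x|\le1}\sum_{r\ge1}\frac{P^{(r)}(x)^2}{r!\,\lambda^r}
=\max_{|x|\le1}\E\bigl|P(x+Z/\sqrt\lambda)-P(x)\bigr|^2 ,
\label{eq:V}
\end{equation}
where $x$ is real.
This decreases with $\lambda$, and its square root is a seminorm in $P$.
Define
\begin{equation}
\Lambda_\tau(f,\epsilon)=\inf\bigl\{\lambda>0:\ \|f-P\|_*\le\epsilon\ \text{ and }\ V_\lambda(P)\le\tau\epsilon\ \text{ for some real polynomial }P\bigr\}.
\label{eq:Lambda}
\end{equation}
Thus $f$ must be approximated by a polynomial that is stable under complex noise of variance $1/\lambda$.
There is no restriction on the degree or the coefficients.

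We will show that $m_\tau(f,\epsilon)$ is essentially $\tau\Lambda_\tau(f,\epsilon)$.
Section~\ref{sub:collective} turns a stable polynomial into a simulator, and Section~\ref{sub:converse} turns a simulator into a stable polynomial.
All constants in this section are universal.

Both directions pass through operator-valued estimators.
Let $\ket\Omega$ purify the state of the copies, and let $\iota\ket\xi=\ket\xi\ket\Omega$ for target vectors $\ket\xi$.
For an operator $X$ on the target and the copies, define its mean and its spread by
\[
\av X=\iota^\dagger X\iota,\qquad \Delta(X)=\|X\iota-\iota\av X\|=\|(I-\iota\iota^\dagger)X\iota\| .
\]
The spread is a seminorm, and $\Delta(X)^2=\|\av{X^\dagger X}-\av X^\dagger\av X\|$.
Moreover, $\Delta(X)\le\|X\iota-\iota B\|$ for every operator $B$ on the target.

\subsection{Collective element-wise operations}
\label{sub:collective}

A \emph{batch} of intensity $\lambda$ consists of $M$ copies of $\rho$, where $M$ is a Poisson variable of mean $\tau\lambda$ drawn by the simulator.
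Our operators on a batch are direct sums, over $M$, of matrices whose norms grow polynomially in $M$, so all their moments exist.
Markov's inequality for $e^M$ gives $\Pr[M>m]\le e^{2\tau\lambda-m}$.
A protocol that uses a batch can therefore be run with
\begin{equation}
m=\lceil2\tau\lambda+\ln(1/\delta)\rceil
\label{eq:batch}
\end{equation}
copies, at an additional error of at most $2\delta$, by doing nothing when $M>m$.

\begin{lemma}\label{lem:duhamel}
For Hermitian $X$ and real $t$,
\begin{equation}
\Delta(e^{-\ii Xt})\le|t|\Delta(X),\qquad
\|\av{e^{-\ii Xt}}-e^{-\ii\av Xt}\|\le\tfrac12t^2\Delta(X)^2 .
\label{eq:duhamel}
\end{equation}
Applying $e^{-\ii Xt}$ and discarding the copies simulates $e^{-\ii Ht}$ with error at most $2|t|\,\|\av X-H\|+2t^2\Delta(X)^2$.
\end{lemma}

\begin{proof}
Let $D=X\iota-\iota\av X$. Duhamel's formula reads
\[
e^{-\ii Xt}\iota-\iota e^{-\ii\av Xt}=-\ii\int_0^te^{-\ii Xu}De^{-\ii\av X(t-u)}\,du .
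\]
The left side thus has norm at most $|t|\Delta(X)$, which gives the first bound.
Since $\iota^\dagger D=0$, we have $\iota^\dagger e^{-\ii Xu}D=(e^{\ii Xu}\iota-\iota e^{\ii\av Xu})^\dagger D$, of norm at most $|u|\Delta(X)^2$.
Multiplying the formula by $\iota^\dagger$ gives the second bound.

Now write $e^{-\ii Xt}\iota=\iota B+R$, with $B=\av{e^{-\ii Xt}}$ and $\iota^\dagger R=0$.
The cross terms vanish under the partial trace.
The channel is therefore $\sigma\mapsto B\sigma B^\dagger$ plus a completely positive map of norm at most $\|R\|^2$.
Its error is at most $2\|B-e^{-\ii Ht}\|+\|R\|^2$, and Eq.~\eqref{eq:duhamel} completes the proof.
\end{proof}

In Ref.~\cite{zhao}, the $r$th element-wise power is generated by the Hermitian operator
\[
S^{(r)}=\sum_{j,k}\ket j\bra k\otimes(\ket k\bra j)^{\otimes r},
\]
where we have written the target first.
For $P(x)=\sum_{r\ge0}c_rx^r$ with real coefficients, we let it act on every ordered tuple of distinct copies in a batch:
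\begin{equation}
X_P=\frac1\tau\sum_{r\ge0}\frac{c_r}{\lambda^r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}S^{(r)}_{i_1\cdots i_r}.
\end{equation}
Different monomials now share the same copies, so their fluctuations can cancel.

\begin{lemma}\label{lem:collective}
For $K\in\mathcal K_\tau$ and a batch of intensity $\lambda$, we have $\av{X_P}=P[K]/\tau$ and $\Delta(X_P)^2\le V_\lambda(P)/\tau$.
\end{lemma}

\begin{proof}
Let $E_{jk}(u)=(I+\frac u\lambda\ket k\bra j)^{\otimes M}$.
The $(j,k)$ block of $X_P$ is $\tau^{-1}P(\partial_u)E_{jk}(u)|_{u=0}$.
For any matrix $B$, the expectation of $(I+B/\lambda)^{\otimes M}$ in a batch is $e^{\tr BK}$. Hence
\[
\av{E_{jk}(u)}=e^{uK_{jk}},\qquad
\av{E_{jk}(u)E_{kl}(w)}=\exp\bigl(uK_{jk}+wK_{kl}+uw\,\delta_{jl}K_{kk}/\lambda\bigr).
\]
The first identity gives the mean.
In the second, expand the factor containing $uw$ and use $P(\partial_u)(u^re^{ux})|_{u=0}=P^{(r)}(x)$.
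After summing over $k$, the term $r=0$ gives $\av{X_P}^2$, and we are left with
\begin{equation}
\bigl(\av{X_P^2}-\av{X_P}^2\bigr)_{jl}
=\frac{\delta_{jl}}{\tau^2}\sum_k\sum_{r\ge1}\frac{K_{kk}^r\,P^{(r)}(K_{jk})^2}{r!\,\lambda^r}.
\end{equation}
This matrix is diagonal. The bound follows from $K_{kk}^r\le K_{kk}$ and $\sum_kK_{kk}=\tau$.
\end{proof}

If $P$ has degree $N$ and $\lambda\ge N^4$, then (F1) gives $V_\lambda(P)\le2\|P'\|_\infty^2/\lambda$.
So $P[K]/\tau$ can be simulated for any time $t$ with $\mathcal O(t^2\|P'\|_\infty^2/\epsilon+\tau N^4+\ln(1/\epsilon))$ copies, however large its coefficients are.

\subsection{From simulators to polynomials}
\label{sub:converse}

We first show that every simulator contains an estimator of the kind used in Lemma~\ref{lem:duhamel}.
A fixed null vector of the Hamiltonian serves as a phase reference.

\begin{lemma}\label{lem:estimator}
Suppose that an $m$-copy simulator has error at most $\epsilon$ on a family of inputs whose Hamiltonians satisfy $\|H\|\le1$ and $H\ket o=0$, for a fixed unit vector $\ket o$.
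Then there is one Hermitian operator $X$ on the target and the $m$ copies such that, throughout the family,
\[
\|X\|\le C,\qquad\|\av X-H\|\le C\epsilon,\qquad\Delta(X)\le C\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Let $W$ be a Stinespring isometry of the simulator.
Let $W_o=\bra oW\ket o$, a contraction from the copies to the environment.
Then $Y=(I\otimes W_o^\dagger)W$ is a contraction on the target and the copies, and
\[
\av Y\ket\xi=\mathcal A\bigl(\ket\xi\bra o\otimes\rho^{\otimes m}\bigr)\ket o .
\]
For the ideal channel, the right side would be $U\ket\xi$ with $U=e^{-\ii H}$.
Thus $\|\av Y-U\|\le\epsilon$. It follows that
\[
(Y\iota-\iota U)^\dagger(Y\iota-\iota U)\preceq2I-\av Y^\dagger U-U^\dagger\av Y\preceq2\epsilon I ,
\]
and the same holds for $Y^\dagger$ and $U^\dagger$.
The Hermitian operator $S=\frac\ii2(Y-Y^\dagger)$ therefore satisfies $\|\av S-\sin H\|\le\epsilon$ and $\Delta(S)^2\le2\epsilon$.

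Fix a smooth real function $\chi$ of compact support that equals $\arcsin$ on $[-\sin1,\sin1]$.
Write $\chi(y)=\int\hat\chi(t)e^{-\ii yt}dt$, and set $X=\chi(S)$.
Since $\chi(\sin H)=H$, Eq.~\eqref{eq:duhamel} gives
\[
\|\av X-H\|\le\epsilon\int|\hat\chi(t)|(t^2+|t|)\,dt,\qquad
\Delta(X)\le\sqrt{2\epsilon}\int|t\hat\chi(t)|\,dt .
\]
Both integrals are finite, and $\|X\|\le\sup|\chi|$.
\end{proof}

Next we vary a single data point.
An observable whose variance is small at all real positions of this point has an expectation value that is stable under complex displacements.

\begin{lemma}\label{lem:analytic}
Let $b$ be a real vector with $R=\tau-|b|^2\ge2$, let $v(u)=(b,u)$, and put
\[
\rho(u,w)=\frac1\tau\Bigl(v(u)v(w)^T\oplus\frac{R-uw}{d}I_d\Bigr),\qquad u,w\in\mathbb C .
\]
Let $0<\epsilon\le1/2$, and let $O$ be a Hermitian operator on $m$ copies with $\|O\|\le B$.
Suppose that its variance in the state $\rho(y,y)^{\otimes m}$ is at most $B^2\epsilon$ for all $y\in[-1,1]$.
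Then the polynomial $P(y)=\tr O\rho(y,y)^{\otimes m}$ satisfies $V_\lambda(P)\le CB^2\epsilon$ for $\lambda=C_1\bigl(m/\tau+\ln(1/\epsilon)\bigr)$, where $C_1$ is universal.
\end{lemma}

\begin{proof}
Let $\mu=m/\tau$ and $A(u,w)=\tr O\rho(u,w)^{\otimes m}$.
We first move one argument at a time, in the manner of the Chapman--Robbins inequality~\cite{chapman}.
For fixed $y\in[-1,1]$, define the rectangular matrix
\[
G(u)=\frac1{\sqrt\tau}\Bigl(v(u)\oplus\frac{R-uy}{\sqrt{d(R-y^2)}}I_d\Bigr).
\]
Then $\rho(u,y)=G(u)G(y)^\dagger$ has trace one, and
\[
\|G(u)\|_F^2=1+\frac{R}{R-y^2}\,\frac{|u-y|^2}{\tau}\le1+\frac{2|u-y|^2}\tau .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
|A(u,y)-P(y)|\le\bigl\|(O-P(y))G(y)^{\otimes m}\bigr\|_F\,\|G(u)\|_F^m\le B\sqrt\epsilon\,e^{\mu|u-y|^2}.
\label{eq:oneside}
\end{equation}
The same bound holds for $A(y,u)=\overline{A(\bar u,y)}$.

To move both arguments we use Bernstein's argument for separate analyticity~\cite{bernstein12}.
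Fix $x\in[-1,1]$ and $z\in\mathbb C$ with $0<h=|z|\le1$.
Choose an interval $J=[x_0-h,x_0+h]\subseteq[-1,1]$ containing $x$.
For $y\in J$ and $|u-x_0|\le51h$, three applications of these bounds give
\[
|A(u,y)-P(x)|\le|A(u,y)-P(y)|+|P(y)-A(x,y)|+|A(x,y)-P(x)|\le B',
\]
where $B'=3B\sqrt\epsilon\,e^{52^2\mu h^2}$.
The same holds for $A(y,u)$.
Expand in Chebyshev polynomials:
\[
A(x_0+h\xi,x_0+h\eta)-P(x)=\sum_{r,s\ge0}a_{rs}T_r(\xi)T_s(\eta).
\]
Apply (F4) with $\varrho=100$ in $\xi$, for each $\eta\in[-1,1]$, and then extract the coefficient in $\eta$.
This gives $|a_{rs}|\le4B'100^{-r}$.
By symmetry $|a_{rs}|\le4B'100^{-s}$, so $|a_{rs}|\le4B'10^{-r-s}$.
The point $\xi=\eta=(x+z-x_0)/h$ has modulus at most $2$, where $|T_r|\le5^r$.
Summing the series gives $|P(x+z)-P(x)|\le16B'$.

For $|z|>1$ we use the trace norm, $\|\rho(\zeta,\zeta)\|_1\le1+2|\zeta|^2/\tau$.
Since $|x+z|\le2|z|$,
\[
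|P(x+z)-P(x)|\le2Be^{8\mu|z|^2}\le2B\epsilon\,e^{(8\mu+\ln(1/\epsilon))|z|^2}.
\]
In both cases $|P(x+z)-P(x)|\le48B\sqrt\epsilon\,e^{\beta|z|^2}$, with $\beta=52^2\mu+\ln(1/\epsilon)$.
The Gaussian form of Eq.~\eqref{eq:V} now proves the claim for any $\lambda\ge4\beta$.
\end{proof}

One difficulty remains.
A single data point has little effect on the Hamiltonian, so its polynomial need not be close to $f$.
Accuracy is enforced only on average over many points, and the polynomial of each point depends on all the others.
The proof of the main theorem removes this dependence by a minimax argument.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property.
Let $f:[-1,1]\to\mathbb R$ be any function with $\|f\|_*\le1$, and let $0<\epsilon\le1/2$ and $\tau\ge8$. Then
\begin{equation}
c\,\tau\Lambda_\tau(f,C\epsilon)-\tau\ln\frac1\epsilon\ \le\ m_\tau(f,\epsilon)\ \le\ 2\tau\Lambda_\tau(f,\epsilon/6)+\ln\frac6\epsilon+1 .
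\end{equation}
The upper bound holds for all $\tau\ge1$.
\end{theorem}

\begin{proof}
For the upper bound, take $\lambda>\Lambda_\tau(f,\epsilon/6)$ and a corresponding polynomial $P$, and evolve under $X_P$.
By Lemmas~\ref{lem:duhamel} and~\ref{lem:collective} and Eq.~\eqref{eq:norm}, the error with a batch is at most $4\epsilon/6$.
Use Eq.~\eqref{eq:batch} with $\delta=\epsilon/6$, and let $\lambda$ decrease to $\Lambda_\tau(f,\epsilon/6)$.

For the lower bound, suppose that $m=m_\tau(f,\epsilon)$ is finite, and take $\lambda$ as in Lemma~\ref{lem:analytic}.
It suffices to show that $\Lambda_\tau(f,C\epsilon)\le\lambda$.
Put $s=\lfloor\tau/4\rfloor\ge\max(2,\tau/8)$ and $d=\lceil\tau\rceil$.
For an integer $\nu$ and $y\in[-1,1]^\nu$, let
\begin{equation}
v=(\underbrace{1,\dots,1}_{s},y_1,\dots,y_\nu),\qquad K(y)=vv^T\oplus\frac{\tau-|v|^2}dI_d .
\label{eq:star}
\end{equation}
We call the first $s$ indices anchors and the next $\nu$ indices probes.
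We call $y$ valid if $|v|^2\le\tau$, in which case $K(y)\in\mathcal K_\tau$.
The first two columns of $H=f[K(y)]/\tau$ are equal.
Lemma~\ref{lem:estimator} therefore applies to the valid inputs, with $\ket o$ the normalized difference of the first two basis vectors, and yields an operator $X$.

Let $\ket a$ be the uniform superposition of the anchors and $\ket k$ the basis vector of the $k$th probe.
Then $\bra kH\ket a=\sqrt s\,f(y_k)/\tau$. Define observables on the copies by
\begin{equation}
O_k=\frac\tau{2\sqrt s}\bigl(\bra kX\ket a+\bra aX\ket k\bigr).
\label{eq:Ok}
\end{equation}
They have norm at most $C\sqrt\tau$, and variance at most $C\tau\epsilon$ on valid inputs.
The bound $\|(\av X-H)\ket a\|\le C\epsilon$ gives, for valid $y$,
\begin{equation}
\sum_{k=1}^\nu\bigl(\av{O_k}-f(y_k)\bigr)^2\le C\tau\epsilon^2 .
\label{eq:sum}
\end{equation}
Let $\mathcal G_k$ be the condition $\sum_{l\ne k}y_l^2\le\tau/4$.
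Under this condition $\tau-s-\sum_{l\neq k}y_l^2\ge4$, so $y$ is valid for every $y_k\in[-1,1]$ and Lemma~\ref{lem:analytic} applies.
As a function of $y_k$, the expectation $\av{O_k}$ is then a polynomial $P_k$ in the set
\[
\mathcal P=\{P\text{ real}:\ \deg P\le2m,\ \ \|P\|_\infty\le C\sqrt\tau,\ \ V_\lambda(P)\le C\tau\epsilon\}.
\]
The polynomial $P_k$ depends on the other probes.
The set $\mathcal P$ is compact and convex, and it depends neither on the probes nor on $\nu$.

Now let $w$ be a probability distribution on a finite set $\Gamma\subset[-1,1]\setminus\{0\}$.
Draw the probes independently, with
\[
\Pr[y_k=x]=\frac{\tau\,w(x)}{8\nu x^2}\qquad(x\in\Gamma),
\]
and $y_k=0$ otherwise. Here $\nu$ is chosen large enough for this to be a distribution.
Then $\E|y|^2=\tau/8$, so $\Pr[\mathcal G_k]\ge1/2$.
The average $P_w=\nu^{-1}\sum_k\E[P_k\mid\mathcal G_k]$ lies in $\mathcal P$.
Both $P_k$ and $\mathcal G_k$ are independent of $y_k$, so Jensen's inequality gives
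\[
\frac\tau8\sum_{x\in\Gamma}w(x)\frac{(P_w(x)-f(x))^2}{x^2}
\le\sum_k\E\bigl[(P_k(y_k)-f(y_k))^2\bigm|\mathcal G_k\bigr]
\le2\,\E\sum_k\mathbf 1_{\mathcal G_k}\bigl(\av{O_k}-f(y_k)\bigr)^2 .
\]
If any $\mathcal G_k$ holds, then $y$ is valid. By Eq.~\eqref{eq:sum}, the right side is thus at most $C\tau\epsilon^2$.

The sum on the left is linear in the weights, and convex and continuous in the polynomial.
By the minimax theorem~\cite{sion}, there is a single $P\in\mathcal P$ with $|P(x)-f(x)|\le C\epsilon|x|$ for all $x\in\Gamma$.
The constant does not depend on $\Gamma$.
By compactness of $\mathcal P$, one $P\in\mathcal P$ satisfies this inequality for every nonzero $x\in[-1,1]$.
Letting $x\to0$ shows that $P(0)=0=f(0)$.
Hence $\|f-P\|_*\le C\epsilon$ and $V_\lambda(P)\le C\tau\epsilon$, as required.
\end{proof}

Up to a constant, the hypothesis $\|f\|_*\le1$ says that the Hamiltonians have norm at most one.
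One direction is Eq.~\eqref{eq:norm}.
For the other, taking $\lfloor\tau/(4x^2)\rfloor$ probes equal to $x\neq0$ in Eq.~\eqref{eq:star} gives $\|H\|\ge|f(x)/x|/8$, and $\|H\|$ is unbounded if $f(0)\ne0$.

The lower bound also transfers to $1\le\tau<8$, and in particular to density matrices.
If $K\in\mathcal K_8$, then $\tau K/8\in\mathcal K_\tau$ is encoded by the same state. Therefore
\begin{equation}
m_\tau(f,\epsilon)\ge m_8(\tilde f,\epsilon),\qquad\tilde f(x)=\frac8\tau f\Bigl(\frac{\tau x}8\Bigr).
\label{eq:rescale}
\end{equation}

\section{Applications}

We consider two settings.
In the first, the trace is fixed and the dimension is arbitrary.
In the second, the inputs are normalized and the function is that of a deep network.

\subsection{Simulation at a dimension-independent cost}

In this subsection $\tau\ge1$ is fixed, and constants may depend on $\tau$ and $f$.

\begin{corollary}\label{cor:dichotomy}
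Let $f$ be continuous with $\|f\|_*\le1$. Then $m_\tau(f,\epsilon)$ is finite for every $\epsilon>0$ if and only if $f$ is differentiable at zero.
\end{corollary}

\begin{proof}
If $f'(0)$ exists, then $f(x)/x$ extends continuously to $[-1,1]$.
By the Weierstrass theorem, $f$ is a limit of polynomials in $\|\cdot\|_*$.
Every polynomial has $V_\lambda(P)\to0$ as $\lambda\to\infty$, so $\Lambda_\tau(f,\epsilon)$ is finite.

For the converse we may assume $\tau\ge8$, by Eq.~\eqref{eq:rescale}.
Theorem~\ref{thm:main} then makes $f(x)/x$ a uniform limit of polynomials on $[-1,1]\setminus\{0\}$, so it has a limit at zero.
\end{proof}

In particular, no dimension-independent number of copies simulates $\max(0,x)$ or $|x|$ below a certain constant error.
Just inside the boundary of Corollary~\ref{cor:dichotomy}, the cost can be an arbitrarily high power of $1/\epsilon$.

\begin{corollary}\label{cor:power}
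For $\alpha>0$ and $f(x)=x|x|^\alpha$, as $\epsilon\to0$,
\[
m_\tau(f,\epsilon)=\Theta\Bigl(\frac1\epsilon+\frac{\epsilon^{-2/\alpha}}{\ln(1/\epsilon)}\Bigr).
\]
\end{corollary}

\begin{proof}
We start with the upper bound.
By (F3), there are polynomials $p_N$ of degree at most $N$ within $CN^{-\alpha}$ of $|x|^\alpha$ on $[-2,2]$.
Let $q=\Theta(\epsilon^{-1/\alpha})$ be a power of two and let $P=xp_q$, so that $\|f-P\|_*\le C\epsilon$.
Write $P=\sum_ND_N$ over $N=1,2,4,\dots,q$, with $D_N=x(p_N-p_{N/2})$ and $p_{1/2}=0$.
By (F4), rescaled to $[-2,2]$, we have $|D_N(x+z)|\le CN^{-\alpha}e^{CN|z|}$ for $x\in[-1,1]$ and $z\in\mathbb C$.
Together with the Schwarz lemma on $|z|\le1/N$, this gives
\[
|D_N(x+z)-D_N(x)|\le CN^{-\alpha}\min(1,N|z|)e^{CN|z|},
\]
and hence
\[
\sqrt{V_\lambda(D_N)}\le CN^{-\alpha}\min(1,N/\sqrt\lambda)\,e^{CN^2/\lambda}.
\]
Take $\lambda=1/\epsilon+C'q^2/\ln(1/\epsilon)$, with $C'$ so large that $e^{Cq^2/\lambda}\le\epsilon^{-1/4}$.
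The terms with $N\le\sqrt\lambda$ sum to at most $C\lambda^{-1/2}+C\lambda^{-\alpha/2}\ln\lambda$.
The others sum to at most $C\lambda^{-\alpha/2}\epsilon^{-1/4}$.
Since $\lambda^{-\alpha/2}\le C\epsilon\ln^{\alpha/2}(1/\epsilon)$, we get $V_\lambda(P)\le C\epsilon$.
Theorem~\ref{thm:main}, with $\epsilon$ rescaled by a constant, gives the upper bound.

For the lower bound, Eq.~\eqref{eq:rescale} lets us assume $\tau\ge8$ at the price of multiplying $f$ by a constant.
Theorem~\ref{thm:main} supplies $\lambda\le C(m_\tau(f,\epsilon)+\ln(1/\epsilon))$ and $P=\sum_{r\ge1}c_rx^r$ with $\|f-P\|_*\le C\epsilon$ and $V_\lambda(P)\le C\epsilon\le1$.
First,
\[
c\le|P(1)-P(0)|\le\sqrt{\lambda V_\lambda(P)},
\]
so $\lambda\ge c/\epsilon$.
In particular $m_\tau(f,\epsilon)\ge c\lambda$, and the case $\alpha\ge2$ is complete.

Let $\alpha<2$. Eq.~\eqref{eq:V} at $x=0$ gives $|c_r|\le\sqrt{\lambda^r/r!}\le(e\lambda/r)^{r/2}$.
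Put $N=\lceil\log_2(\lambda/\epsilon)\rceil$ and $h=\frac12\sqrt{N/(e\lambda)}$, which is at most one for small $\epsilon$.
On $[-h,h]$, the terms with $r>N$ contribute at most $2^{-N}/h\le C\epsilon$ to $P(x)/x$.
So $|x|^\alpha$ is within $C\epsilon$ of a polynomial of degree less than $N$ on this interval.
By (F3), $(h/N)^\alpha\le C\epsilon$, that is, $\lambda\ln(\lambda/\epsilon)\ge c\epsilon^{-2/\alpha}$.
This gives $\lambda\ge c\epsilon^{-2/\alpha}/\ln(1/\epsilon)$.
\end{proof}

For example, the element-wise square of a real density matrix costs $\mathcal O(1/\epsilon)$ copies~\cite{zhao}, while the signed square $x|x|$ costs $\Theta(\epsilon^{-2}/\ln(1/\epsilon))$.

\subsection{Deep ReLU networks}

Now let $K=K^0$ be an $n\times n$ real covariance matrix with unit diagonal, so that $\tau=n$.
Let $H=K^L/n$, with $K^L$ given by Eq.~\eqref{eq:relu}.
A ReLU network without biases is homogeneous, so $H$ is also the covariance obtained by feeding $\rho=K/n$ through the $L$ layers.

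The relevant function is singular at $x=\pm1$, where the promise of a unit diagonal can be exploited.
We do so with a second estimator.
It lacks the factor $1/n$ of Lemma~\ref{lem:collective}, but it tolerates degrees up to about $\sqrt\lambda$, whereas (F1) controls $X_P$ only up to about $\lambda^{1/4}$.

\begin{lemma}\label{lem:counts}
For a real polynomial $D$ of degree at most $N$, there is a Hermitian operator $X'_D$ on the target and a batch of intensity $\lambda$ such that, whenever $K$ has unit diagonal,
\[
\av{X'_D}=D[K]/n,\qquad\Delta(X'_D)\le2\|D\|_\infty\,e^{4N^2/\lambda}.
\]
\end{lemma}

\begin{proof}
For $j\ne k$, let the operators $M_\pm$ count the copies in the states $(\ket j\pm\ket k)/\sqrt2$.
They commute, and in a batch they are independent Poisson variables of means $\lambda x_\pm$, where $x_\pm=1\pm K_{jk}$.
Define a homogeneous polynomial and an observable by
\[
G(x_+,x_-)=\Bigl(\frac{x_++x_-}2\Bigr)^{N}D\Bigl(\frac{x_+-x_-}{x_++x_-}\Bigr),\qquad
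\hat G_{jk}=G(\partial_u,\partial_w)\Bigl(1+\frac u\lambda\Bigr)^{M_+}\Bigl(1+\frac w\lambda\Bigr)^{M_-}\Big|_{u=w=0}.
\]
We have $\E[(1+u/\lambda)^{M_\pm}(1+u'/\lambda)^{M_\pm}]=e^{x_\pm(u+u'+uu'/\lambda)}$.
As in Lemma~\ref{lem:collective}, it follows that
\[
\av{\hat G_{jk}}=D(K_{jk}),\qquad
\av{\hat G_{jk}^2}=\E\bigl|G(\xi_+^2,\xi_-^2)\bigr|^2,\qquad\xi_\pm^2=x_\pm+Z_\pm\sqrt{x_\pm/\lambda},
\]
where $Z_\pm$ are independent standard complex Gaussians.
Choose the roots $\xi_\pm$ with nonnegative real part, so that $|\xi_\pm-\sqrt{x_\pm}|\le|Z_\pm|/\sqrt\lambda$.

In the variables $\zeta_\pm=(\xi_+\pm\ii\xi_-)/\sqrt2$,
\[
G(\xi_+^2,\xi_-^2)=(\zeta_+\zeta_-)^ND\Bigl(\frac{\zeta_+}{2\zeta_-}+\frac{\zeta_-}{2\zeta_+}\Bigr).
\]
This is a homogeneous polynomial of degree $2N$, bounded by $\|D\|_\infty$ when $|\zeta_+|=|\zeta_-|=1$.
By the maximum principle and homogeneity, it is bounded everywhere by $\|D\|_\infty\max_\pm|\zeta_\pm|^{2N}$.
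Since $x_++x_-=2$, we have $|\zeta_\pm|\le1+R/\sqrt\lambda$, where $R^2=|Z_+|^2+|Z_-|^2$. Therefore
\[
\av{\hat G_{jk}^2}\le\|D\|_\infty^2\,\E e^{4NR/\sqrt\lambda}\le\|D\|_\infty^2\,\E e^{R^2/2+8N^2/\lambda}=4\|D\|_\infty^2e^{8N^2/\lambda}.
\]
Set $\hat G_{jj}=D(1)I$ and $X'_D=n^{-1}\sum_{j,k}\ket j\bra k\otimes\hat G_{jk}$.
This operator is Hermitian because $\hat G_{jk}=\hat G_{kj}$, and it has the stated mean.
Finally, $\Delta(X'_D)^2\le\tr\av{(X'_D)^2}=n^{-2}\sum_{j,k}\av{\hat G_{jk}^2}$.
\end{proof}

Using $X_P$ for the low degrees and $X'_D$ for the high degrees turns out to be optimal.

\begin{theorem}\label{thm:relu}
Fix $L\ge1$ and $\gamma>0$. There is $\epsilon_0>0$ such that the following holds for all $n\ge4$ and $0<\epsilon\le\min(\epsilon_0,n^{-\gamma})$.
The least number of copies of $K^0/n$ with which $e^{-\ii K^L/n}$ can be simulated to error $\epsilon$, for all real $n\times n$ covariance matrices $K^0$ with unit diagonal, is
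\[
\Theta\Bigl(\frac1\epsilon+\frac{n\,\epsilon^{-2/3}}{\ln(1/\epsilon)}\Bigr).
\]
The constants depend only on $L$ and $\gamma$. The upper bound holds for inputs of any dimension, and the lower bound holds already for inputs in the plane.
\end{theorem}

\begin{proof}
We first record the regularity of $g(\theta)=\kappa^{\circ L}(\cos\theta)$.
The derivative of $\kappa(\cos\theta)$ is $-(1-\theta/\pi)\sin\theta$.
It follows that the angle map $\Phi(\theta)=\arccos\kappa(\cos\theta)$ is real-analytic on $[0,\pi]$, with $\Phi(\theta)=\theta-\theta^2/(3\pi)+\mathcal O(\theta^3)$ and $\Phi'(\pi)=0$.
It maps $(0,\pi]$ into $(0,\pi/2]$.
Hence $g=\cos\circ\,\Phi^{\circ L}$ is real-analytic on $[0,\pi]$, and
\begin{equation}
g'(0)=g'(\pi)=0,\qquad g'''(0)=2L/\pi,\qquad g(\pi)<g(0)=1,
\label{eq:g}
\end{equation}
with one-sided derivatives at the endpoints.
As an even periodic function, $g$ has a Lipschitz second derivative.

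\emph{Upper bound.}
By (F2), there are polynomials $p_N$ of degree at most $N$ within $CN^{-3}$ of $\kappa^{\circ L}$.
For $N$ a power of two, let $D_N=p_N-p_{N/2}$, with $p_{1/2}=0$, so that $\|D_N\|_\infty\le CN^{-3}$.
Choose a power of two $q=\Theta(\epsilon^{-1/3})$, and on a single batch put
\[
\lambda=\frac1{n\epsilon}+\frac{8q^2}{\ln q},\qquad
X=\sum_{N\le\sqrt q}X_{D_N}+\sum_{\sqrt q<N\le q}X'_{D_N}.
\]
Then $\av X=p_q[K]/n$, so $\|\av X-H\|\le\|p_q-\kappa^{\circ L}\|_\infty\le C\epsilon$.

By (F1), $V_\lambda(D_N)\le\|D_N\|_\infty^2(e^{N^4/\lambda}-1)$. Lemma~\ref{lem:collective} then gives
\[
\Delta(X_{D_N})\le C(n\lambda)^{-1/2}N^{-1}e^{N^4/(2\lambda)} .
\]
If $N^4\le\lambda$, the exponential is at most $2$.
If $\lambda<N^4\le q^2$, it is at most $q^{1/16}\le N^{1/4}$, because $\lambda\ge q$.
The first sum in $X$ therefore has spread at most $C(n\lambda)^{-1/2}\le C\sqrt\epsilon$.

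In the second sum, Lemma~\ref{lem:counts} gives $\Delta(X'_{D_N})\le CN^{-3}e^{4N^2/\lambda}$.
The terms with $N\le\sqrt\lambda$ contribute at most $Cq^{-3/2}$, and the others at most $C\lambda^{-3/2}q^{1/2}\le Cq^{-3/2}$.
Thus $\Delta(X)\le C\sqrt\epsilon$.
Lemma~\ref{lem:duhamel} and Eq.~\eqref{eq:batch}, with $\epsilon$ rescaled by a constant, give the upper bound.

\emph{Lower bound.}
Consider an $m$-copy simulator and the inputs $(\cos\theta_j,\sin\theta_j)$.
Let the first $s=\lfloor n/2\rfloor$ points be anchors at angle zero, and call the others probes.
The entries of $H$ have modulus at most $1/n$, and its first two columns agree.
Lemma~\ref{lem:estimator} therefore supplies an operator $X$.
Defining $O_k$ by Eq.~\eqref{eq:Ok} with $\tau=n$, we have, for all probe angles,
\begin{equation}
\|O_k\|\le C\sqrt n,\qquad\sum_k\bigl(\av{O_k}-g(\theta_k)\bigr)^2\le Cn\epsilon^2 .
\label{eq:sumrelu}
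\end{equation}

First place all probes at one angle $\theta$.
Let $\ket{a'}$ be their uniform superposition, and let $O$ be the Hermitian part of $\bra{a'}X\ket a$.
It has variance at most $C\epsilon$, and mean within $C\epsilon$ of $g(\theta)\sqrt{s(n-s)}/n$.
The real unit vector $n^{-1/2}\sum_j\ket j\otimes(\cos\theta_j,\sin\theta_j)$ purifies $\rho$ and has speed at most one as a function of $\theta$.
Its $m$th tensor power $\ket\Omega$ has speed at most $\sqrt m$. Hence
\[
|\partial_\theta\av O|=2\bigl|\mathrm{Re}\,\bra{\partial_\theta\Omega}(O-\av O)\ket\Omega\bigr|\le C\sqrt{m\epsilon}.
\]
Since $g(\pi)<g(0)$, this forces $m\ge c/\epsilon$.

Next let $q$ be an integer, to be chosen below.
Draw the probe angles independently from the Fej\'er density $\frac1{2\pi}\sum_{|r|<q}(1-|r|/q)e^{\ii r\theta}$.
For a periodic function $h$ with Fourier coefficients $\hat h(r)$, define
\[
\mathcal L(h)=\E\bigl[h(\theta)e^{-2\ii q\theta}\bigr]=\sum_{|r|<q}\Bigl(1-\frac{|r|}q\Bigr)\hat h(2q+r).
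\]
Integration by parts and Eq.~\eqref{eq:g} give, for $r\geq1$,
\[
\hat g(r)=\frac{g'''(0)-(-1)^rg'''(\pi)}{\pi r^4}+\mathcal O(r^{-5}).
\]
The alternating part contributes $\mathcal O(q^{-4})$ to $\mathcal L(g)$, because the sequence $(1-|r|/q)(2q+r)^{-4}$ has total variation $\mathcal O(q^{-4})$.
The remainder also contributes $\mathcal O(q^{-4})$.
So $\mathcal L(g)\ge cq^{-3}$ for large $q$.

By Eq.~\eqref{eq:sumrelu}, some probe $k$ has $\E(\av{O_k}-g(\theta_k))^2\le C\epsilon^2$.
Let $Q(\theta_k)$ be the trigonometric polynomial obtained by averaging $\av{O_k}$ over the other angles.
Then $|\mathcal L(Q-g)|\le C\epsilon$.
Choosing $q=\lfloor c'\epsilon^{-1/3}\rfloor$ with $c'$ small gives $|\mathcal L(Q)|\ge\epsilon$.

On the other hand, $\rho=FF^T/n$, where $F$ has rows $(\cos\theta_j,\sin\theta_j)$.
If $\theta_k$ is given an imaginary part $\pm\eta$, with $\eta>0$, then $\|\rho\|_1\le\|F\|_F^2/n=1+(\cosh2\eta-1)/n$.
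Thus $|Q(\theta\pm\ii\eta)|\le C\sqrt n\,e^{(m/n)(\cosh2\eta-1)}$.
Shifting the contour in the Fourier coefficients of $Q$ yields
\[
\epsilon\le|\mathcal L(Q)|\le Cq\sqrt n\,\exp\Bigl(\frac mn(\cosh2\eta-1)-q\eta\Bigr).
\]
Put $\ell=\ln(n/\epsilon)$. For small $\epsilon$ we have $Cq\sqrt n/\epsilon\le e^{2\ell}$, and the choice $\eta=3\ell/q$ gives
\begin{equation}
m\ge\frac{n\,\ell}{\cosh(6\ell/q)-1}.
\label{eq:cosh}
\end{equation}
When $\epsilon\le n^{-\gamma}$, we have $\ell=\Theta(\ln(1/\epsilon))$, and $\ell\le q$ for small $\epsilon$.
The right side is then at least $cnq^2/\ell$, which completes the proof.
\end{proof}

The derivation of Eq.~\eqref{eq:cosh} did not use $\epsilon\le n^{-\gamma}$.
It gives $m\ge n(\epsilon/n)^{C\epsilon^{1/3}}$ for every small $\epsilon$.
So no treatment of the series expansion can simulate the ReLU covariance from a number of copies polylogarithmic in $n$, even for one layer and a small constant error.

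\section{Conclusions}

Density matrix exponentiation makes element-wise polynomials of a covariance matrix available as Hamiltonians.
We have determined what it costs to pass from polynomials to general functions.
The cost is set by the stability of a weighted approximation under complex Gaussian noise, and a collective form of the interactions of Ref.~\cite{zhao} attains it.
Among continuous functions, differentiability at a single point decides whether the cost can be independent of the dimension.
For deep ReLU networks at polynomially small error, the optimal number of copies grows linearly with the number of data points and does not depend on the dimension of the inputs.

Three questions remain outside these results.
We have counted copies, and we have not bounded the number of gates needed for the collective evolution.
Our protocols run for any time, but the matching lower bounds concern evolutions of unit length, whereas phase estimation uses longer ones.
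Finally, networks whose inputs have unequal lengths lead to functions of the three entries $K_{jj}$, $K_{kk}$ and $K_{jk}$, for which Ref.~\cite{zhao} introduced the diagonal outer product.
It would be interesting to find the analogue of Eq.~\eqref{eq:Lambda} for that larger class.

\end{document}
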